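# One Tikhonov Layer Is Asymptotically Bayes Optimal for Compound Gaussian Compressive Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The compound Gaussian least squares algorithm (CG-LS) and its unrolled network (CG-Net) both end with a Tikhonov solve and a Hadamard product. The Bayes estimate under a compound Gaussian prior is an average of such outputs, and the set of outputs need not be convex. This paper determines how much accuracy the output structure gives up, however deep or well trained the preceding layers are. We take a Gaussian sensing matrix and $n$ scale variables with bounded moments and arbitrary dependence. The excess mean-squared error per coefficient is then $O(n^{-1/2})$ at every fixed noise level and $O(n^{-1})$ on average over noise levels. An explicit choice of scales achieves both rates, and neither rate can be improved. The proof establishes mean-field equations for the posterior mean that need no independence and remain valid at phase transitions. For a structured matrix, or a correlated Gaussian factor, the excess error can stay bounded away from zero.

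**Index Terms.** Inverse problems, compound Gaussian prior, algorithm unrolling, Bayes estimation, Stein's method.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $\odot$ | Entrywise product |
| $D\{v\}$, $A_v$ | The diagonal matrix formed from $v$, and $AD\{v\}$ |
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_F$ | Euclidean or operator norm, and Frobenius norm |
| $\langle\cdot\rangle$, $\operatorname{Cov}$ | Posterior mean and covariance given $(A,y)$ |
| $\mathbb E$, $\operatorname{Var}$ | Unconditional mean and variance |

## I. Introduction

Unrolled networks learn from few examples because they inherit the structure of an iterative algorithm. That structure also restricts what they can output. Lyons, Raj, and Cheney [1] observed that CG-Net leads its competitors on small training sets but can be overtaken on larger ones. They named two possible causes: too few layers, and the structure enforced by the compound Gaussian (CG) prior. Later work bounded the generalization error of such networks [2]. We ask whether the enforced structure leaves an error that no depth or training can remove, even when the signal really is compound Gaussian.

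Consider the model
$$y=Ac+\sigma\nu,\qquad c=z\odot u, \tag{1}$$
where $A\in\mathbb R^{m\times n}$, $\nu\sim\mathcal N(0,I)$, $u\sim\mathcal N(0,I)$, and the scale vector $z\in[0,\infty)^n$ are independent. Define
$$T(z)=D\{z\}A_z^T(A_zA_z^T+\sigma^2I)^{-1}y. \tag{2}$$
If the last scale estimate of CG-LS or CG-Net is $z$ and the last Tikhonov parameter is $\lambda$, the output is $T(\sigma z/\sqrt\lambda)$. Every output therefore lies in $\mathcal R=\{T(z):z\in[0,\infty)^n\}$.

The minimum mean-squared error is attained by $\hat c=\langle c\rangle$. We define the *structural gap* as
$$\Delta(\sigma)=\frac1n\Big(\inf_{\zeta}\mathbb E\|T(\zeta(A,y))-c\|^2-\mathbb E\|\hat c-c\|^2\Big)=\frac1n\mathbb E\operatorname{dist}(\hat c,\mathcal R)^2, \tag{3}$$
where $\zeta$ ranges over all measurable maps into $[0,\infty)^n$. The second equality follows from orthogonality and the continuity of $T$.

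### A. Contributions

1. We prove that, under Gaussian sensing, the gap is $O(n^{-1/2})$, and $O(n^{-1})$ after averaging over $\sigma$. The scales may have any dependence (Theorem 4).
2. We construct priors for which these two rates are attained (Theorem 5).
3. We prove the underlying mean-field estimate for arbitrary priors with bounded moments, compound Gaussian or not (Proposition 3).
4. We show that the gap need not vanish if $A$ is structured or $u$ is correlated (Proposition 2).

### B. Bayes Estimates and Tikhonov Solutions

Dependence among the scales is what allows CG priors to model wavelet coefficients of images [3]. Since $T(z)=\mathbb E[c\mid A,y,z]$, the Bayes estimate is the mixture $\langle T(z)\rangle$. In denoising, Baur, Fesl, and Utschick [4] bound the cost of replacing such a mixture by one component. Their bound is small when the posterior of the latent variable concentrates. Our result holds even when every scale stays almost as uncertain as it was before measurement.

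Gribonval and Machart [5] express Bayes estimates as penalized least squares solutions, with a penalty that depends on $A$ and is generally not separable. Advani and Ganguli [6] relate Bayes estimation to separable penalties for independent log-concave coefficients. Describing all weighted least squares solutions by sign patterns goes back at least to Gilstein and Leamer [7], and our Lemma 1 is a simple variant.

### C. Mean-Field Equations

Approximate fixed-point equations for a posterior mean are known as Thouless–Anderson–Palmer (TAP) equations. For Gaussian designs, the closest rigorous descriptions of the posterior concern product priors [8], [9] and the spherical prior [10]. Message passing has been analyzed with nonseparable denoisers [11], but that analysis does not identify its output with the posterior mean. To our knowledge, no earlier result covers arbitrary dependence at every noise level.

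We combine three existing ideas. Chatterjee [12] derived TAP equations for spin glasses from a second-order Stein identity, which is developed further in [13]. Gaussian noise limits posterior covariances, both at each noise level [14] and on average [15]; Lemma 6 is a weighted form of this fact. Finally, random codebooks produce jumps in the Bayes risk [16], which we use for the lower bound.

## II. The Output Layer of CG-LS and CG-Net

Fix $\delta\in(0,1]$ and $0<\sigma_0<\sigma_1$. By *Gaussian sensing* we mean that $\delta n\le m\le n$, that $\sigma\in[\sigma_0,\sigma_1]$, and that $A$ has independent $\mathcal N(0,1/m)$ entries. This includes a Gaussian matrix composed with any orthogonal dictionary, such as the discrete cosine transform used in [1]. The prior may depend on $m$ and $n$, but not on $\sigma$.

A random variable is *tame* if each of its absolute moments is bounded uniformly in $m$, $n$, $\sigma$, and any other index it carries. Log-normal scales with bounded log-means and log-variances are tame, as are the scales of Laplace and spike-and-slab priors. The letter $C$ denotes constants depending only on $\delta,\sigma_0,\sigma_1$, and these moment bounds. A nonnegative function $F(\sigma)$ is *small* if
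$$\sup_{\sigma_0\le\sigma\le\sigma_1}F(\sigma)\le\frac C{\sqrt n}\qquad\text{and}\qquad\int_{\sigma_0}^{\sigma_1}F(\sigma)\,d\sigma\le\frac Cn. \tag{4}$$

### A. Location of the Outputs

Let $g(x)=\sigma^{-2}A^T(y-Ax)$ be the backprojected residual.

**Lemma 1.** *The vector $T(z)$ is the unique solution of $x=z\odot z\odot g(x)$. Hence $x\in\mathcal R$ if and only if, for each $i$, either $x_i=0$ or $x_ig_i(x)>0$. For every $x\in\mathbb R^n$,*
$$\Big(1+\frac{\|A\|^4}{\sigma^4}\Big)\operatorname{dist}(x,\mathcal R)^2\ge\sum_{i:\,x_ig_i(x)<0}\min\{x_i^2,g_i(x)^2\}. \tag{5}$$

*Proof.* The first claim follows from the Woodbury identity, and it implies the second. Let $x'\in\mathcal R$ and suppose $x_ig_i(x)<0$. Since $x_i'g_i(x')\ge0$, either $|x_i-x_i'|\ge|x_i|$ or $|g_i(x)-g_i(x')|\ge|g_i(x)|$. Sum the squares and use $g(x)-g(x')=-\sigma^{-2}A^TA(x-x')$. ∎

Thus the output layer forces each coefficient to agree in sign with its backprojected residual. Averaging can destroy this agreement.

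**Proposition 2.** *Let $n$ be even and large. In each of the following cases, $\Delta$ is bounded below by a positive constant independent of $n$.*

1. *$\sigma=1$, the $z_i$ are independent and uniform on $\{0,1\}$, and $A$ is block diagonal with blocks $\begin{bmatrix}1&1\\0&1\end{bmatrix}$.*
2. *Sensing is Gaussian, every $z_i=1$, and the covariance of $u$ is changed to the block diagonal matrix $\Sigma$ with blocks $\begin{bmatrix}1&1/2\\1/2&1\end{bmatrix}$, while the layer (2) is unchanged.*

Appendix A contains the proof. The first case shows that a correct CG prior does not by itself justify the output layer.

### B. Convergence to the Bayes Estimate

Define the scalar $\gamma$ and the local fields $h_i$ by
$$\gamma=\frac{\|y-A\hat c\|^2}{m\sigma^4},\qquad h_i=g_i(c)+\gamma c_i. \tag{6}$$
Note that $\gamma$ is a function of the data. We first show that, under the posterior, $h_i$ is nearly uncorrelated with any fixed function of the signal. This step does not use the CG structure.

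**Proposition 3.** *Assume Gaussian sensing. Let $\omega$ be any random object independent of $(A,\nu)$. Let $c_1,\dots,c_n$, $\phi$, and $W$ be tame real functions of $\omega$ that do not depend on $\sigma$, and let $y=Ac+\sigma\nu$. Then, uniformly in $i$,*
$$\mathbb E\big[\langle W\rangle^2\operatorname{Cov}(h_i,\phi)^2\big]\quad\text{is small.}$$

Appendix B contains the proof. Returning to (1), define the effective scales $\hat z_i\ge0$ by
$$\hat z_i^2=\frac{\langle z_i^2/(1+\gamma z_i^2)\rangle}{\langle 1/(1+\gamma z_i^2)\rangle}. \tag{7}$$

**Theorem 4.** *Assume Gaussian sensing, and let $z_1,\dots,z_n$ be tame with any joint law. Then $n^{-1}\mathbb E\|T(\hat z)-\hat c\|^2$ is small. In particular,*
$$\sup_{\sigma_0\le\sigma\le\sigma_1}\Delta(\sigma)\le\frac C{\sqrt n}\qquad\text{and}\qquad\int_{\sigma_0}^{\sigma_1}\Delta(\sigma)\,d\sigma\le\frac Cn.$$

Appendix C contains the proof. Formula (7) gives a target for the scale layers of a network. As a function of $\gamma$, it interpolates between the posterior arithmetic and harmonic means of $z_i^2$. If the scales lie in an interval, so does $\hat z_i$, so clipping to that interval, as CG-Net can do, preserves the bound.

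For a spike-and-slab prior with $z_i\in\{0,b\}$, let $\pi_i$ be the posterior probability that $z_i=b$. Then
$$\hat z_i^2=\frac{b^2\pi_i}{1+\gamma b^2(1-\pi_i)}.$$
Thus, for any prior on supports, the Bayesian average over $2^n$ models is asymptotically a single ridge regression. Its weights depend only on the $n$ inclusion probabilities and the scalar $\gamma$.

### C. Optimality of the Rates

**Theorem 5.** *Assume Gaussian sensing. There are constants $b,c_0>0$ such that, for all large $n$, some law of $z$ on $\{0,b\}^n$ satisfies*
$$\Delta(\sigma_0)\ge c_0/\sqrt n,$$
*and some law of $z$ on $\{0,b\}^n$ satisfies*
$$\int_{\sigma_0}^{\sigma_1}\Delta(\sigma)\,d\sigma\ge c_0/n.$$

Appendix D contains the proof. The prior mixes a diffuse law with a codebook whose size is at the threshold of decodability. With probability at least of order $n^{-1/2}$, the posterior is split between the true codeword and the diffuse law. The Bayes estimate then violates the sign condition of Lemma 1 on a fixed fraction of the coordinates.

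## III. Conclusion and Future Work

Under Gaussian sensing, the worst-case structural gap over CG priors with tame scales has exact order $n^{-1/2}$. Its average over noise levels has exact worst-case order $n^{-1}$. In this setting, any excess error that persists as $n$ grows comes from the estimation of the scales.

These results concern what the output layer can represent. We do not claim that the steepest descent layers of CG-Net, or any efficient algorithm, can compute (7) for every prior. It remains open to determine the gap for Radon measurements, for noise that vanishes with $n$, and for layers with a learned nondiagonal covariance as in [2].

## IV. Appendix

Put $r=(y-Ac)/\sigma$. A star marks the realized value of a signal variable. Inside $\langle\cdot\rangle$, starred variables are constants, and unstarred variables are integrated against the prior with weight proportional to $e^{-\|r\|^2/2}$. Thus $r=\nu+A(c^*-c)/\sigma$ and $r^*=\nu$. Differentiation under these integrals is justified because $\|r\|^ke^{-\|r\|^2/2}$ is bounded for every $k$.

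Sums, products, and posterior means of tame variables are tame. Under Gaussian sensing with tame coefficients, $\|A\|$, $\|Ac\|/\sqrt m$, and $\|r\|/\sqrt m$ are tame. Let $\mathcal E$ be the event on which
$$\|A\|\le C,\qquad \|Ax\|\ge\tfrac12\|x\|\ \text{ for all $\lceil n/C\rceil$-sparse }x,\qquad\langle\|r\|^2\rangle\le2m.$$
For suitable $C$, the first two conditions fail with probability at most $Ce^{-n/C}$ [17, Ch. 9]. By the Jensen and Markov inequalities, the third fails with probability at most $e^{-m/2}\mathbb Ee^{\|\nu\|^2/4}=(2/e)^{m/2}$.

Every quantity estimated in Appendices B and C is at most a power of $n$ times a tame variable. The complement of $\mathcal E$ therefore contributes an exponentially small amount to its expectation.

### A. Proposition 2 Details

*Proof of Proposition 2.* In the first case, the posterior and $\mathcal R$ are products over blocks. It suffices to show that one block has a positive gap.

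Put $p=y_1$ and $q=2y_1-y_2$. For $z=(0,0),(1,0),(0,1),(1,1)$, the determinants of $A_zA_z^T+I$ are $1,2,3,5$. The corresponding values of $g_1(T(z))$ are $p,\ p/2,\ q/3,\ q/5$. At $y=0$, the posterior weights are proportional to the determinants raised to the power $-1/2$. Up to a common positive factor, the differentials of $\hat c_1$ and $g_1(\hat c)$ at $y=0$ are therefore
$$2^{-3/2}p+5^{-3/2}q\qquad\text{and}\qquad(1+2^{-3/2})p+(3^{-3/2}+5^{-3/2})q.$$
These forms have determinant $6^{-3/2}-5^{-3/2}\ne0$. Hence $\hat c_1g_1(\hat c)<0$ on a nonempty open set of measurements, and (5) applies.

In the second case, let $M=A\Sigma A^T+\sigma^2I$. Then $g(\hat c)=A^TM^{-1}y$ and $\hat c=\Sigma g(\hat c)$. Given $A$, the vector $g(\hat c)$ has law $\mathcal N(0,A^TM^{-1}A)$. With probability tending to one, $\|A\|\le C$ and the Gram matrix of the first two columns has eigenvalues at least $1/2$. The covariance of $(g_1(\hat c),g_2(\hat c))$ then has eigenvalues in $[1/C,C]$, so this pair lies in $[-2,-1]\times[6,7]$ with probability at least $1/C$. There $\hat c_1\ge1$ and $g_1(\hat c)\le-1$. The same holds for each block, and taking expectations in (5) completes the proof. ∎

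### B. Proposition 3 Details

We begin with a bound on posterior covariances with the residual.

**Lemma 6.** *Let $f(\omega,A)$ be a vector of any finite dimension that does not depend on $\sigma$, with $\|f\|$ tame. Put*
$$\Lambda=(1+\|\langle f\rangle\|^2)^{1/2},\qquad\Gamma=\|\operatorname{Cov}(r,f)\|_F.$$
*Then $m^{-1}\mathbb E[\Lambda^8\Gamma^2]$ is small.*

*Proof.* Let $\Psi(v)=(1+\|v\|^2)^5$, so that $\nabla^2\Psi(\langle f\rangle)\succeq\Lambda^8I$. The variable
$$H=\Psi(\langle f\rangle)+\nabla\Psi(\langle f\rangle)^T(f^*-\langle f\rangle)$$
is tame. Since $\nabla_\nu\langle f_j\rangle=-\operatorname{Cov}(r,f_j)$, we have
$$\nabla_\nu H=-\operatorname{Cov}(r,f)\,\nabla^2\Psi(\langle f\rangle)\,(f^*-\langle f\rangle).$$
Gaussian integration by parts, followed by conditioning on $(A,y)$, gives
$$\begin{aligned}\mathbb E[(m-\|\nu\|^2)H]&=-\mathbb E[\nu^T\nabla_\nu H]\\&=\mathbb E\operatorname{tr}\big(\operatorname{Cov}(r,f)\nabla^2\Psi(\langle f\rangle)\operatorname{Cov}(r,f)^T\big)\ge\mathbb E[\Lambda^8\Gamma^2].\end{aligned} \tag{8}$$
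The left side is at most $(2m\,\mathbb EH^2)^{1/2}$. This proves the first bound in (4).

For the second, let $J(\sigma)=\mathbb E\Psi(\langle f\rangle)$. By Jensen's inequality, $J$ is nonincreasing and $0\le J\le\mathbb E\Psi(f)\le C$.

Regard $H$ as a fixed function of $(\omega^*,A,y)$, built for the level $\sigma$. Its mean when the data have a nearby noise level $\sigma'$ is
$$J_\sigma(\sigma')=\mathbb E\Big[H\,(\sigma/\sigma')^m\exp\big(\tfrac12(1-(\sigma/\sigma')^2)\|\nu\|^2\big)\Big].$$
Conditioning on the data and using the convexity of $\Psi$ shows that $J_\sigma(\sigma')\le J(\sigma')$, with equality at $\sigma'=\sigma$. Wherever $J$ is differentiable, the two derivatives therefore agree, and $-\sigma J'(\sigma)$ equals the left side of (8). Since $\int_{\sigma_0}^{\sigma_1}(-J')\le J(\sigma_0)\le C$, the second bound follows. ∎

We also need the second-order Stein inequality [13]. Let $a\sim\mathcal N(0,I/m)$, and let $U:\mathbb R^m\to\mathbb R^m$ be continuously differentiable, with $U(a)$ and its Jacobian $\nabla U(a)$ square integrable. Then
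$$\mathbb E\Big(a^TU-\frac{\operatorname{tr}\nabla U}m\Big)^2\le\frac{\mathbb E\|U\|^2}m+\frac{\mathbb E\|\nabla U\|_F^2}{m^2}. \tag{9}$$

*Proof of Proposition 3.* Let $a$ be column $i$ of $A$. We apply (9), holding $\omega^*$, $\nu$, and the other columns fixed, to
$$U=\langle W\rangle V,\qquad V=\operatorname{Cov}(r,\phi).$$

Put $\tau=(c_i^*-c_i)/\sigma$ and $\psi=\tau(\phi-\langle\phi\rangle)$. The Jacobian of $r$ in $a$ is $\tau I$, so
$$\nabla_a\langle F\rangle=\langle\nabla_aF\rangle-\operatorname{Cov}(\tau r,F).$$
Applying this rule to $\langle W\rangle$ and to $V=\langle\phi r\rangle-\langle\phi\rangle\langle r\rangle$ gives
$$\nabla U=\langle W\rangle(\langle\psi\rangle I-M)+Vq^T, \tag{10}$$
where
$$M=\operatorname{Cov}(r,\psi r),\qquad q=2\langle W\rangle\langle\tau r\rangle-\langle W\tau r\rangle.$$
Expanding the trace,
$$\operatorname{tr}(\langle\psi\rangle I-M)=\|\langle r\rangle\|^2\langle\psi\rangle-\langle\psi(\|r\|^2-m)\rangle+\langle r\rangle^T\operatorname{Cov}(r,\psi).$$
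The first term on the right is $-m\sigma\gamma\operatorname{Cov}(c_i,\phi)$. Also, $a^TV=\sigma\operatorname{Cov}(g_i(c),\phi)$. Therefore
$$\sigma\langle W\rangle\operatorname{Cov}(h_i,\phi)=a^TU-\frac{\operatorname{tr}\nabla U}m+\rho, \tag{11}$$
where
$$m\rho=\langle W\rangle\Big(\langle r\rangle^T\operatorname{Cov}(r,\psi)-\langle\psi(\|r\|^2-m)\rangle\Big)+q^TV.$$

To bound these terms, let $(\psi_1,\dots,\psi_4)=(1,\phi,c_i,c_i\phi)$. In Lemma 6, take $f$ to be the concatenation of
$$(1+W^2)(1+\phi^2)(1+c_i^2),\qquad\psi_j,\qquad\psi_jAc/\sqrt m\qquad(j=1,\dots,4).$$
The posterior mean of the first component is at most $\Lambda$. Also, $|\langle W\rangle|\le\Lambda$ and $\|V\|\le\Gamma$. Under the posterior, $\psi$ is a linear combination of the $\psi_j$ with constant coefficients of size at most $C(1+|c_i^*|)\Lambda$. Furthermore,
$$\sigma M=\operatorname{Cov}(r,\psi)\,y^T-\operatorname{Cov}(r,\psi Ac),$$
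and on $\mathcal E$ we have $\|y\|\le\|\langle Ac\rangle\|+\sigma\|\langle r\rangle\|\le C\Lambda\sqrt m$.

Write $K=(1+|c_i^*|)\Lambda^2$. These facts and the Cauchy–Schwarz inequality give, on $\mathcal E$,
$$\langle\psi^2\rangle^{1/2}\le CK,\quad\|\operatorname{Cov}(r,\psi)\|\le CK\Gamma,\quad\|M\|_F\le CK\Gamma\sqrt m,\quad\|q\|\le CK\sqrt m.$$
Let $\xi=\langle(\|r\|^2-m)^2/m\rangle^{1/2}$, which is tame. Substituting into (10) and the formula for $\rho$, we obtain on $\mathcal E$
$$|\rho|+\frac{\|U\|}{\sqrt m}+\frac{\|\nabla U\|_F}m\le\frac{CK\Lambda(1+\xi+\Gamma)}{\sqrt m}.$$

The variables $\Lambda,\xi,\Gamma$ are functions of $(A,y)$, and $\mathbb E[(1+|c_i^*|)^2\mid A,y]\le2\Lambda$. The mean square of the right side is therefore at most
$$\frac Cm\big(1+\mathbb E[\Lambda^8\Gamma^2]\big).$$
This is small by Lemma 6. Now (9) and (11) complete the proof. ∎

### C. Theorem 4 Details

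*Proof of Theorem 4.* We first derive an approximate fixed-point equation for $\hat c$, and then show that it is stable.

Given $(A,y,z)$, the mean of $c$ is $T(z)$. Since $g$ is affine, Lemma 1 gives
$$\mathbb E[c_i\mid A,y,z]=z_i^2\,\mathbb E[g_i(c)\mid A,y,z].$$
With $\kappa_i=z_i^2/(1+\gamma z_i^2)$, this rearranges to $\mathbb E[c_i\mid A,y,z]=\kappa_i\mathbb E[h_i\mid A,y,z]$. Averaging over $z$ yields
$$\hat c_i=\langle\kappa_i\rangle\big(g_i(\hat c)+\gamma\hat c_i\big)+\operatorname{Cov}(h_i,\kappa_i).$$
By (7),
$$1-\gamma\langle\kappa_i\rangle=\langle(1+\gamma z_i^2)^{-1}\rangle=(1+\gamma\hat z_i^2)^{-1}.$$
Jensen's inequality then gives $\hat z_i^2\le\langle z_i^2\rangle$, and solving for $\hat c_i$ gives the exact identity
$$\hat c_i=\hat z_i^2g_i(\hat c)+\eta_i,\qquad\eta_i=(1+\gamma\hat z_i^2)\operatorname{Cov}(h_i,\kappa_i). \tag{12}$$

Subtract the fixed-point equation of $T(\hat z)$ from (12). The Woodbury identity gives $\hat c-T(\hat z)=\eta-x$, where
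$$x=\hat z\odot v,\qquad v=A_{\hat z}^T(A_{\hat z}A_{\hat z}^T+\sigma^2I)^{-1}A\eta.$$
The singular value decomposition of $A_{\hat z}$ shows that $\|Ax\|\le\|A\eta\|$ and $\|v\|\le\|A\eta\|/(2\sigma)$. Hence $\|x\|_1\le\|\hat z\|\|A\eta\|/(2\sigma)$.

Let $k=\lceil n/C\rceil$ be the sparsity level in the definition of $\mathcal E$. Split $x=x'+x''$, where $x'$ keeps the $k$ entries of largest magnitude. Then $\|x''\|\le\|x\|_1/\sqrt k$, and on $\mathcal E$,
$$\|x'\|\le2\|Ax'\|\le2\|Ax\|+C\|x''\|.$$
It follows that $\|\hat c-T(\hat z)\|\le C(1+\|\hat z\|/\sqrt n)\|\eta\|$ on $\mathcal E$. On this event we also have $\gamma\le2/\sigma^2$. Using (12) and Jensen's inequality,
$$\|\hat c-T(\hat z)\|^2\le C\sum_{i=1}^n\langle W_i\rangle^2\operatorname{Cov}(h_i,\kappa_i)^2,\qquad W_i=\Big(1+z_i^2+\frac{\|z\|^2}n\Big)^2. \tag{13}$$

The function $\kappa_i$ depends on the data through $\gamma$, so we expand it in functions that do not:
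$$\kappa_i=\int_0^\infty\frac{\phi_t}{(1+\gamma t)^2}\,\frac{dt}{(1+t)^2},\qquad\phi_t=(1+t)^2\,\mathbf 1\{z_i^2>t\}.$$
Since $(1+t)^{-2}dt$ is a probability measure and $\gamma\ge0$,
$$\operatorname{Cov}(h_i,\kappa_i)^2\le\int_0^\infty\operatorname{Cov}(h_i,\phi_t)^2\,\frac{dt}{(1+t)^2}.$$
The variables $W_i$ and $\phi_t\le(1+z_i^2)^2$ are tame, uniformly in $i$ and $t$. Applying Proposition 3 to them in (13) proves the theorem. ∎

### D. Theorem 5 Details

Write $z=bs$ with $s\in\{0,1\}^n$. Dividing $y$ and $c$ by $\sigma$ changes $\Delta$ by the factor $\sigma^{-2}$. We may therefore compute with unit noise and scales $\sqrt\theta\,s$, where $\theta=b^2/\sigma^2\le1$. Put $T_s=T(\sqrt\theta\,s)$.

We first study a *reference model*. Its prior $Q$ is uniform on the vectors $s$ with exactly $k=\lfloor n/2\rfloor$ ones, so its coordinates are exchangeable. Let $\bar c$ and $\bar s$ be its posterior means. Let $p_s$ be the density of $y$ given $(A,s)$, and let $\bar p$ be the average of $p_s$ under $Q$. Define
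$$\ell=\ln\frac{p_{s^*}(y)}{\bar p(y)},\qquad\mathcal I=\mathbb E\ell,\qquad\beta=A^Ty.$$
Thus $\mathcal I$ is the mutual information between $s$ and $y$ given $A$. Let $a$ be the first column of $A$. Then $\beta_1=\|a\|^2c_1^*+a^T(y-ac_1^*)$ is tame, because $y-ac_1^*$ is independent of $a$. In the next two lemmas, $C$ does not depend on $\theta$.

**Lemma 7.** *In the reference model, $\operatorname{Var}\ell\le Cn$. If $n/\ln n\ge C\theta^{-2}$, then*
$$\mathcal I\ge\theta^2n/C\qquad\text{and}\qquad\mathbb E(\bar s_1-\tfrac12)^2\le C\theta^2.$$
*For fixed $b$, we also have $|d\mathcal I/d\sigma|\le m/\sigma$.*

*Proof.* Fix $s^*$. Up to an additive constant, both $\ln p_{s^*}(y)$ and $\ln\bar p(y)$ have the form
$$\ln\int e^{-\|\nu+A(c^*-c)\|^2/2}\,d\mu(c),$$
where $\mu$ is the conditional or unconditional law of $c$. The gradient in the standard Gaussian variables $(\nu,u^*,\sqrt mA)$ is the corresponding posterior average of
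$$-\big(r,\ z^*\odot A^Tr,\ r(c^*-c)^T/\sqrt m\big).$$
For a draw from either posterior, $(A,c,r)$ has the same unconditional law as $(A,c^*,\nu)$. By the Jensen and Cauchy–Schwarz inequalities, the gradient has mean squared norm at most $Cn$. The Gaussian Poincaré inequality now bounds $\mathbb E\operatorname{Var}(\ell\mid s^*)$ by $Cn$. By symmetry, $\mathbb E[\ell\mid s^*]$ is constant, so $\operatorname{Var}\ell\le Cn$.

Next, $\mathcal I$ is at most the mean Kullback–Leibler divergence of $p_s$ from $\mathcal N(0,I)$. Since $x-\ln(1+x)\le x^2/2$ for $x\ge0$,
$$\mathcal I\le\tfrac14\theta^2\,\mathbb E\|A_sA_s^T\|_F^2\le C\theta^2n.$$
The entropy of $Q$ is at least $n\ln2-\ln(n+1)$. Subadditivity of the posterior entropy and Pinsker's inequality give
$$\mathcal I\ge2n\,\mathbb E(\bar s_1-\tfrac12)^2-\ln(n+1). \tag{14}$$
These two displays prove the bound on $\bar s_1$.

A direct moment calculation gives
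$$\mathbb E[\beta_1^2\mid s^*]=1+\theta k/m+\theta(1+1/m)s_1^*.$$
Since $\beta_1$ is a function of the data,
$$\mathbb E[(\bar s_1-k/n)\beta_1^2]=\theta(1+1/m)\operatorname{Var}s_1^*\ge\theta/C.$$
The Cauchy–Schwarz inequality yields $\operatorname{Var}\bar s_1\ge\theta^2/C$, and (14) gives the lower bound on $\mathcal I$.

Finally, in the original units, $\mathcal I$ is the information between $Ac$ and $y$ given $A$, minus the same information given $(A,s)$. By [18], the derivative of each term in $\sigma$ is $-\sigma^{-3}$ times the corresponding minimum mean-squared error for $Ac$. Both errors lie in $[0,m\sigma^2]$, which proves the last claim. ∎

For $\alpha>0$, call an index $i$ *conflicting* if
$$s_i^*=0,\qquad g_i(T_{s^*})\le-\alpha,\qquad\bar c_i\ge\alpha.$$

**Lemma 8.** *There are $\theta_0,\alpha>0$ such that, for all $\theta\in[\theta_0/2,\theta_0]$ and all large $n$, the reference model has at least $\alpha n$ conflicting indices with probability at least $\alpha$.*

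*Proof.* By exchangeability, it suffices to show that index $1$ is conflicting with probability at least $2\alpha$. In this proof, $O(t)$ denotes a random variable with mean square at most $Ct^2$, and $n$ is large in terms of $\theta_0$.

For every $s$, the vector $g(T_s)=A^T(I+\theta A_sA_s^T)^{-1}y$ differs from $\beta-\theta A^TA(s\odot\beta)$ by at most $\theta^2\|A\|^5\|y\|$ in norm. Averaging gives the same bound for $g(\bar c)$, with $\bar s$ in place of $s$. Replacing $\bar s$ by the constant $1/2$ adds an error whose mean square per coordinate is at most
$$\theta^2\,\mathbb E\big[\|A\|^4\beta_1^2(\bar s_1-\tfrac12)^2\big]\le C\theta^2\big(\mathbb E(\bar s_1-\tfrac12)^2\big)^{3/4}\le C\theta^{7/2}.$$
Here we used Hölder's inequality and Lemma 7.

Condition on $s_1^*=0$, an event of probability at least $1/2$. Let $B$ consist of the other $n-k-1$ columns with $s_j^*=0$, and define
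$$v=y-\theta A_{s^*}A_{s^*}^Ty,\qquad w=\tfrac12\big(A_{s^*}A_{s^*}^T-BB^T-I\big)y.$$
Both vectors are independent of $a$. We have $AA^T=aa^T+A_{s^*}A_{s^*}^T+BB^T$ and $(\|a\|^2-1)\beta_1=O(m^{-1/2})$. By exchangeability, the preceding estimates give
$$g_1(T_{s^*})=a^Tv+O(\theta^2),\qquad g_1(\bar c)=a^Tv+\theta\,a^Tw+O(\theta^{7/4}). \tag{15}$$

Let $\Pi$ project onto the orthogonal complement of $y$ and $A_{s^*}A_{s^*}^Ty$. Then $\Pi v=0$ and $\Pi w=-\frac12\Pi BB^Ty$. Given $(s^*,A_{s^*},y)$, the Gaussian arrays $\Pi B$ and $B^Ty$ are independent. Hence $4m^2\|\Pi w\|^2/\|y\|^2$ is a product of two chi-squared variables, with at least $m-2$ and exactly $n-k-1$ degrees of freedom.

Thus, for small $\theta_0$, the following hold with probability tending to one:
$$\|\Pi w\|\ge\|y\|/3,\qquad\|v\|\ge\|y\|/2,\qquad\|y\|^2\ge m/2,\qquad\|v\|+\|w\|\le C\sqrt m.$$
Given such $v$ and $w$, the pair $(a^Tv,a^Tw)$ is centered Gaussian, and its covariance has trace at most $C$ and determinant at least $1/C$. The pair therefore lies in $[-3\theta,-2\theta]\times[5,6]$ with probability at least $\theta/C$. The errors in (15) exceed $\theta$ in magnitude with probability at most $C\theta^{3/2}$. For small $\theta_0$, we conclude that
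$$\mathbb P\big(s_1^*=0,\ g_1(T_{s^*})\le-\theta,\ g_1(\bar c)\ge\theta\big)\ge\theta/C. \tag{16}$$

By (12), $\bar c_1=\hat z_1^2g_1(\bar c)+\eta_1$. Here $|\eta_1|\le|\operatorname{Cov}(h_1,s_1)|$, which tends to zero in probability by Proposition 3. On $\mathcal E$,
$$\hat z_1^2\ge\frac{\theta\bar s_1}{1+\gamma\theta}\ge\frac{\theta\bar s_1}3.$$
Lemma 7 gives $\mathbb P(\bar s_1<1/4)\le C\theta^2$. For small $\theta_0$, we may therefore add the condition $\bar c_1\ge\theta^2/13$ to (16), at the cost of increasing $C$. Fixing $\theta_0$ and taking $\alpha$ small enough completes the proof. ∎

*Proof of Theorem 5.* Set $b=\sigma_0\sqrt{\theta_0}$ and consider any $\sigma\in[\sigma_0,\sigma_0+n^{-1/2}]$. Constants may now depend on $\theta_0$ and $\alpha$. Let $\mathcal I_0\ge n/C$ be the value of $\mathcal I$ at $\sigma_0$. By Lemmas 7 and 8, the reference model has an event $\mathcal G$ of probability at least $\alpha/2$ on which there are at least $\alpha n$ conflicting indices and
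$$\|A\|\le C,\qquad\|y\|\le C\sqrt n,\qquad|\ell-\mathcal I_0|\le C\sqrt n.$$
On $\mathcal G$, every $T_s$ has norm at most $C\sqrt n$.

We now choose a prior at random. Draw $J$ uniformly from the integers within $C_1\sqrt n$ of $\mathcal I_0/\ln2$, where $C_1$ is a large constant. These integers are positive for large $n$. Put $N=2^J$, and draw $s^{(1)},\dots,s^{(N)}$ independently from $Q$. For a constant $\varepsilon\in(0,1/2]$ to be fixed below, the prior on $s$ is
$$(1-\varepsilon)Q+\frac\varepsilon N\sum_{j=1}^N\delta_{s^{(j)}}. \tag{17}$$
This construction does not depend on $\sigma$.

To bound the average of $\Delta$ over these priors, keep only the case, of probability $\varepsilon$, in which the true scale pattern is drawn from the codebook. By symmetry, we may take $s^*=s^{(1)}$. Then $(A,s^*,y)$ follows the reference model, independently of $J$ and the other codewords. Define
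$$R=\frac1N\sum_{j\ge2}\frac{p_{s^{(j)}}(y)}{\bar p(y)}.$$
Given $(A,s^*,y,J)$, the mean of $R$ is at most one. Thus $R\le2$ with conditional probability at least $1/2$.

By Bayes' rule, the posterior mean under (17) is
$$\hat c=(1-t)T_{s^*}+tx,\qquad t=\frac{1-\varepsilon+\varepsilon R}{1-\varepsilon+\varepsilon R+\varepsilon e^\ell/N}.$$
Here $x$ is a convex combination of $\bar c$ and the vectors $T_{s^{(j)}}$ with $j\ge2$. The latter have total weight $\varepsilon R/(1-\varepsilon+\varepsilon R)$. On $\mathcal G\cap\{R\le2\}$, it follows that
$$\|x-\bar c\|\le C\varepsilon\sqrt n,\qquad\|g(\hat c)-g(T_{s^*})\|\le Ct\sqrt n. \tag{18}$$

Fix $\varepsilon$ so small that (18) gives $x_i\ge\alpha/2$ for all but $\alpha n/4$ conflicting indices. Then fix a positive integer $L$ so large that the condition
$$2^L\le e^\ell/N<2^{L+1} \tag{19}$$
makes $t$ small enough for (18) to give $g_i(\hat c)\le-\alpha/2$ for all but $\alpha n/4$ conflicting indices. Condition (19) also forces $t\ge2^{-L-2}$.

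At a conflicting index, $(T_{s^*})_i=0$. Thus at least $\alpha n/2$ indices satisfy
$$\hat c_i=tx_i\ge2^{-L-3}\alpha\qquad\text{and}\qquad g_i(\hat c)\le-\alpha/2.$$
By (5), $\operatorname{dist}(\hat c,\mathcal R)^2\ge n/C$ whenever $\mathcal G$, $R\le2$, and (19) all hold.

For large $C_1$ and $n$, each outcome in $\mathcal G$ has exactly one available value of $J$ satisfying (19). The three conditions therefore hold together with probability at least $1/(C\sqrt n)$. We conclude that the average of $\Delta(\sigma)$ over the random prior is at least $c_0/\sqrt n$, for every $\sigma\in[\sigma_0,\sigma_0+n^{-1/2}]$.

Taking $\sigma=\sigma_0$ shows that some realization of (17) satisfies the first claim. Integrating over this interval shows that some realization satisfies the second. ∎
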